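\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),leftmargin=2.5em,itemsep=4pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Stability of Khintchine-type inequalities under majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S=\sum_k a_kX_k$ be a weighted sum of independent copies of a symmetric random variable $X$ of variance one. Ch\'avez and Sheng proved two stability inequalities for the even moments of $S$ when $r_k=k!\,\E X^{2k}/(2k)!$ is log-concave or log-convex. Under the same hypothesis, we strengthen both and extend them to any two unit coefficient vectors whose squares are comparable under majorization. We also settle their diagonal stability conjecture: for even $p\ge4$, it holds with a dimension-free constant if and only if $\E X^4\ne3$. Our constant is explicit, and in the log-convex case it is optimal for every $X$ with $\E X^4\ge6$. Log-monotonicity of $(r_k)$ does not suffice at exponents $p>2$ that are not even. Under a continuous analogue of it, we prove Schur monotonicity of the $p$th moment for all real $p\ge3$, and for all $p\ge1$ if $X$ is unimodal, and we recover the explicit coordinate and diagonal constants for real $p\ge6$. In particular, we confirm a conjecture of Eskenazis, Nayar and Tkocz on the moments of order $p\ge1$ for densities proportional to $e^{-|t|^\kappa}$, $\kappa>2$.
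\end{abstract}

\maketitle

\section{Introduction}

\subsection{Foreword}
Let $X$ be a symmetric random variable with $\E X^2=1$, and let $X_1,X_2,\ldots$ be iid copies of $X$. For a unit vector $a\in\R^n$, put
\[
S_a=\sum_ka_kX_k,\qquad a^2=(a_1^2,\ldots,a_n^2),\qquad Y_n=\frac{X_1+\cdots+X_n}{\sqrt n}.
\]
We write $\mu_p=\E|X|^p$ and $\gamma_p=\norm{Z}_p$, where $Z$ is a standard Gaussian. A sharp Khintchine-type inequality identifies the extreme values of $\norm{S_a}_p$. The model is Haagerup's theorem for random signs \cite{Haagerup}.

For some distributions, $\norm{S_a}_p$ is a monotone function of $a^2$ in the majorization order $\prec$. The extreme values in dimension $n$ are then $\norm{X}_p$ and $\norm{Y_n}_p$. Table \ref{tab:known} lists the results on this \emph{Schur-monotone property} that are closest to our work.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
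\hline
$X$ & Exponents & Source\\
\hline
Rademacher & $p\ge3$ & \cite{Eaton,Komorowski}\\
uniform & $p\ge1$ & \cite{LO}\\
Gaussian mixture & $p>-1$ & \cite{ENT1}\\
$(r_k)$ log-monotone & even $p$ & \cite{CS}\\
density $\propto e^{-|t|^\kappa}$, $\kappa>2$ & conjectured for $p\ge1$ & \cite{ENT1}\\
\hline
\end{tabular}
\medskip
\caption{Earlier work on the Schur-monotone property.}
\label{tab:known}
\end{table}

This paper bounds the gap between $\norm{S_a}_p^p$ and $\norm{S_b}_p^p$ from below whenever $a^2\prec b^2$. We first treat even $p$ and then real $p$.

\subsection{Coordinate and Gaussian stability}
Suppose $X$ has moments of all orders and the sequence
\[
r_k=\frac{k!\,\mu_{2k}}{(2k)!},\qquad k\ge0,
\]
is \emph{log-monotone}, that is, log-concave or log-convex. The log-concave case consists of the ultra sub-Gaussian variables of Nayar and Oleszkiewicz \cite{NO} and contains the symmetric type-$\mathscr L$ variables \cite{HNT}. The log-convex case contains the Gaussian mixtures with finite moments. To treat both at once, we set
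\[
\sigma=-1\ \text{ in the log-concave case},\qquad \sigma=1\ \text{ in the log-convex case}.
\]
Let $e_q$ be the elementary symmetric polynomial of degree $q$, and define
\[
A_p=|\mu_p-(p-1)\mu_{p-2}|,\qquad B_p=\tfrac13\gamma_p^p\,|\mu_4-3|.
\]
For even $p=2q\ge4$, the two stability theorems of Ch\'avez and Sheng \cite{CS} take the form
\begin{align}
\sigma\big(\mu_p-\norm{S_a}_p^p\big)&\ge A_p\Big(1-\sum_ka_k^p\Big),\label{eq:CS1}\\
\sigma\big(\norm{S_b}_p^p-\gamma_p^p\big)&\ge B_p\big(1-q!\,e_q(b^2)\big)\label{eq:CS2}
\end{align}
for unit vectors $a,b$. (They state \eqref{eq:CS2} with a smaller right side, obtained from this one by Maclaurin's inequality.) They also conjecture the \emph{diagonal stability} inequality
\begin{equation}\label{eq:diag}
\sigma\big(\norm{S_b}_p^p-\norm{Y_n}_p^p\big)\ge C\sum_{k=1}^n\Big(b_k^2-\frac1n\Big)^2
\end{equation}
for some $C>0$ and all unit vectors $b\in\R^n$.

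Special cases are known. For random signs, \eqref{eq:diag} is due to Jakimiuk \cite{Jak1} for $p>3$ and to Gao and Qian \cite{GQ} for $p=3$. Gao and Qian also found the best constant in Jakimiuk's Gaussian stability inequality for $p\ge4$. Jakimiuk, Tang and Tkocz \cite{JTT} obtained deficit terms for vectors uniform on spheres. For non-Gaussian Gaussian mixtures, Jakimiuk and Pandis \cite[Theorem 4.1]{JP}, extending \cite{Jak2}, bounded the gap between the $p$th moments of $S_a$ and $S_b$ below by $c\sum_k(b_k^4-a_k^4)$ whenever $a^2\prec b^2$. Their theorem covers $p\ge1$, $p\ne2$, with an unspecified $c=c(p,X)>0$.

\subsection{Diagonal stability}
Throughout the theorems below, $a,b\in\R^n$ are unit vectors with $a^2\prec b^2$.

\begin{definition}
The \emph{deficit} is $\delta_p(a,b)=\sigma\big(\norm{S_b}_p^p-\norm{S_a}_p^p\big)$. For $p\ge4$, let
\[
C_p=\begin{cases}
\dbinom p3\,2^{-p/2}\,|\mu_4-3|\,\mu_{p-2}&\text{if }\sigma=-1,\\[10pt]
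\dfrac{p(p-2)}{24}\,\gamma_p^p\,|\mu_4-3|\,\min\Big\{1,\dfrac{\mu_4}{6}\Big\}^{p/2-2}&\text{if }\sigma=1.
\end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:even}
Suppose $(r_k)$ is log-monotone and $p=2q\ge4$ is an even integer.
\begin{enumerate}
\item We have $\displaystyle\delta_p(a,b)\ge C_p\sum_k(b_k^4-a_k^4)$.
\item If $p\ge6$, then
\[
\delta_p(a,b)\ge A_p\sum_k(b_k^p-a_k^p)+B_p\,q!\big(e_q(a^2)-e_q(b^2)\big).
\]
\end{enumerate}
\end{theorem}

Part (b) improves both theorems of \cite{CS}. The choice $b=(1,0,\ldots,0)$ gives \eqref{eq:CS1} with the extra term $B_p\,q!\,e_q(a^2)$. Padding $b$ with zeros and taking $a$ diagonal in a dimension that tends to infinity gives \eqref{eq:CS2} with the extra term $A_p\sum_kb_k^p$. At $p=4$ nothing can be added, since part (a), \eqref{eq:CS1} and \eqref{eq:CS2} are then identities. Part (a) settles the conjecture, which turns out to need a nondegeneracy condition.

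\begin{corollary}\label{cor:diag}
Suppose $(r_k)$ is log-monotone and $p\ge4$ is even. Then \eqref{eq:diag} holds for all $n$ with $C=C_p$. It holds with some $C>0$ independent of $n$ if and only if $\mu_4\ne3$. For a fixed $n\ge2$, it holds with some $C>0$ if and only if $\mu_p\ne\gamma_p^p$.
\end{corollary}

\subsection{Real exponents}
If $p>2$ is not even, log-monotonicity of $(r_k)$ does not even determine the sign of $\mu_p-\gamma_p^p$; see Proposition \ref{prop:noneven}. We therefore replace the sequence by a function.

\begin{definition}
For $t\ge0$, let $R(t)=\E\big[|X|\,\mathbf 1_{\{X^2>t\}}\big]$. We write $X\in\cR_-$ if $R$ is log-concave and $\pr(X=0)=0$. We write $X\in\cR_+$ if $R$ is positive and log-convex. These two cases correspond to $\sigma=-1$ and $\sigma=1$, and we refer to either one by $X\in\cR_\sigma$.
\end{definition}

The class $\cR_-$ contains random signs and every variance-one law with density $g(u^2)$, where $g$ is log-concave. The class $\cR_+$ contains those with $g$ positive and log-convex, and all variance-one Gaussian mixtures. If $X\in\cR_\sigma$ has finite moments, then $(r_k)$ is log-monotone with the same $\sigma$. These facts are checked in Section \ref{sec:examples}.

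We call a symmetric variable \emph{unimodal} if it is distributed as $\xi U$, where $\xi\ge0$ and $U$ is an independent uniform variable on $[-1,1]$. Every $X\in\cR_+$ is unimodal (Lemma \ref{lem:Lambda}).

\begin{theorem}\label{thm:real}
Suppose $X\in\cR_\sigma$ and $\mu_p<\infty$.
\begin{enumerate}
\item If $p\ge3$, or if $p\ge1$ and $X$ is unimodal, then $\sgn(p-2)\,\delta_p(a,b)\ge0$.
\item Suppose $X$ is not Gaussian and $p\ne2$. If $p>3$, or if $p>1$ and $X$ is unimodal, then
\[
\sgn(p-2)\,\delta_p(a,b)\ge c\sum_k(b_k^4-a_k^4),
\]
where $c>0$ depends only on $p$ and the law of $X$.
\end{enumerate}
\end{theorem}

For Gaussian mixtures, this is contained in \cite{ENT1,JP}. Those proofs condition on the mixing variable, which is not available for the other members of $\cR_\pm$. From $p=6$ onward, we recover the constants $C_p$ and $A_p$ of the even case.

\begin{theorem}\label{thm:six}
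Suppose $X\in\cR_\sigma$, $p\ge6$ is real and $\mu_p<\infty$. Then
\begin{enumerate}
\item $\displaystyle\delta_p(a,b)\ge C_p\sum_k(b_k^4-a_k^4)$;
\item $\displaystyle\delta_p(a,b)\ge A_p\sum_k\big(|b_k|^p-|a_k|^p\big)$.
\end{enumerate}
\end{theorem}

Part (b) fails for the Laplace distribution at every $4<p<6$; see Section \ref{sec:closing}.

\subsection{Optimal constants}
Let $C_p^*$ be the largest $C$ for which \eqref{eq:diag} holds in all dimensions. Like $C_p$, it depends on $X$. Theorems \ref{thm:even} and \ref{thm:six} give $C_p^*\ge C_p$.

\begin{theorem}\label{thm:sharp}
Let $p\ge6$.
\begin{enumerate}
\item If $X$ and $p$ satisfy the hypotheses of Theorem \ref{thm:even} or Theorem \ref{thm:six} with $\sigma=1$, and $\mu_4\ge6$, then $C_p^*=C_p$.
\item For each prescribed value $\mu_4\in(3,6)$, some $X\in\cR_+$ with finite moments has $C_p^*=C_p$.
\item The infimum of $C_p^*/C_p$ over non-Gaussian $X\in\cR_-$ is $1$.
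\end{enumerate}
\end{theorem}

For example, the best diagonal stability constant for the Laplace distribution is $p(p-2)\gamma_p^p/8$ for every real $p\ge6$. Part (c) says that the factor $\binom p32^{-p/2}$ cannot be increased over the class. We do not claim that $C_p$ is optimal for an individual law in the log-concave case.

\subsection{Classic inequalities}
Eskenazis, Nayar and Tkocz \cite{ENT1} conjectured that the theorem of Lata\l a and Oleszkiewicz \cite{LO} for uniform variables extends to densities proportional to $e^{-|t|^\kappa}$ with $\kappa>2$. In \cite{ENT2}, they found the dimension-free Khintchine constants for these laws and asked for the remaining extremizers in a fixed dimension \cite[Question 5]{ENT2}. Theorem \ref{thm:real} resolves both problems.

\begin{corollary}\label{cor:ball}
Let $2<\kappa<\infty$. Suppose $V\in\R^n$ has iid coordinates with density proportional to $e^{-|t|^\kappa}$, or is uniform on the unit ball of $\ell_\kappa^n$. Then $\norm{\langle a,V\rangle}_p$ is a Schur-concave function of $a^2$ for $p\ge2$ and a Schur-convex function of $a^2$ for $1\le p\le2$. In particular, among unit vectors, $(n^{-1/2},\ldots,n^{-1/2})$ is a maximizer for $p\ge2$ and a minimizer for $1\le p\le2$.
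\end{corollary}

\subsection{Outline of the paper}
Section \ref{sec:schur} reduces our inequalities to estimates for one directional derivative and proves Theorem \ref{thm:real}. Section \ref{sec:examples} contains examples, Corollary \ref{cor:ball} and the counterexamples at non-even exponents. Theorems \ref{thm:even}, \ref{thm:six} and \ref{thm:sharp} are proved in Sections \ref{sec:even}, \ref{sec:six} and \ref{sec:sharp}. Section \ref{sec:closing} discusses the ranges of exponents and two open problems.

\section{The Schur-monotone property}\label{sec:schur}

For $v,w\in\R^n$ with the same coordinate sum, $v\prec w$ means that for each $k$ the sum of the $k$ largest coordinates of $v$ is at most the corresponding sum for $w$. A function is \emph{Schur-convex} if it preserves this order and \emph{Schur-concave} if it reverses it.

\subsection{Reduction to two coordinates}
The following notation is used in all the proofs. Put $q=p/2$ and $\rho=\mu_4/3$. On the simplex $\{x_k\ge0,\ \sum_kx_k=1\}$, let
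\[
M(x_1,\ldots,x_n)=\E\Big|\sum_k\sqrt{x_k}\,X_k\Big|^p,\qquad D=\frac{\partial}{\partial x_1}-\frac{\partial}{\partial x_2}.
\]
We always evaluate $D$ at a point with $x_1>x_2>0$, and we write
\[
x=x_1,\quad y=x_2,\quad z=1-x-y,\quad \alpha=\sqrt x,\quad\beta=\sqrt y,\quad W=\sum_{k\ge3}\sqrt{x_k}\,X_k.
\]

A continuous symmetric function $H$ on the simplex is Schur-convex if $DH\ge0$ at all such points. This is the Schur--Ostrowski criterion: a majorized vector is reached by finitely many steps, each of which moves two coordinates closer while preserving their sum \cite[Lemma 2.B.1]{MOA}. We apply it to $\pm M$ minus the desired deficit term, using
\begin{equation}\label{eq:D}
D\sum_kx_k^s=s(x^{s-1}-y^{s-1}),\qquad De_j=-(x-y)\,e_{j-2}(x_3,\ldots,x_n).
\end{equation}
For both even and real $p$, the constant $C_p$ comes from the next lemma.

\begin{lemma}\label{lem:reduce}
Let $p=4$ or $p\ge6$. Put $(N,\lambda)=\big((p-1)\mu_{p-2},1\big)$ if $\sigma=-1$, and $(N,\lambda)=(\gamma_p^p,\rho)$ if $\sigma=1$. If
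\begin{equation}\label{eq:goal}
\sigma DM\ge q(q-1)\,|\rho-1|\,N\int_y^x(\lambda t+z)^{q-2}\,dt
\end{equation}
whenever $x>y>0$, then $\delta_p(a,b)\ge C_p\sum_k(b_k^4-a_k^4)$.
\end{lemma}

\begin{proof}
The integrand is convex, so the integral is at least
\[
(x-y)\Big(\frac\lambda2(1-z)+z\Big)^{q-2}\ge(x-y)\min\Big\{1,\frac\lambda2\Big\}^{q-2}.
\]
In both cases $C_p=\binom q2|\rho-1|N\min\{1,\lambda/2\}^{q-2}$. Hence $\sigma DM\ge2C_p(x-y)$, and $\sigma M-C_p\sum_kx_k^2$ is Schur-convex.
\end{proof}

\subsection{Log-monotonicity}
Let $X^*$ have density $\frac12R(u^2)$ on $\R$. This is the zero-bias transform of Goldstein and Reinert \cite{GR}; for random signs it is also used in \cite{GQ}. Symmetry and Tonelli's theorem give
\begin{equation}\label{eq:zb}
\E[Xf(X)]=\frac12\,\E\Big[|X|\int_{-|X|}^{|X|}f'(u)\,du\Big]=\E f'(X^*)
\end{equation}
for every nondecreasing, locally absolutely continuous $f$ with $\E|Xf(X)|<\infty$. In particular, $\E|X^*|^s=\mu_{s+2}/(s+1)$, and $X^*$ has variance $\rho$. By Stein's characterization, $X^*$ and $X$ have the same law exactly when $X$ is Gaussian.

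Summands inside an expectation are always taken to be independent. If $p>1$ and $X,V\in L_p$, then differentiation under the expectation and \eqref{eq:zb} give
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\,\E|\sqrt t\,X+V|^p=\binom p2\E|\sqrt t\,X^*+V|^{p-2}<\infty,\qquad t>0.
\end{equation}

Let $\nu$ and $\nu^*$ be the laws of $|X|$ and $|X^*|$. Consider the signed measure
\[
\Lambda=\sigma(\nu^*\otimes\nu-\nu\otimes\nu^*)
\]
on pairs $(u,v)\in[0,\infty)^2$. It is antisymmetric. Thus, for $J$ integrable with respect to both product measures,
\begin{equation}\label{eq:anti}
\int J\,d\Lambda=\int_{u>v}\big(J(u,v)-J(v,u)\big)\,d\Lambda.
\end{equation}
The next lemma says that our hypothesis orders $|X|$ and $|X^*|$ by likelihood ratio. The function $\tau$ in its proof is the usual Stein kernel.

\begin{lemma}\label{lem:Lambda}
Let $X\in\cR_\sigma$. There is an interval $I\subset(0,\infty)$ with $\nu((0,\infty)\setminus I)=0$ such that, on $\{u>v\}$,
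\[
\Lambda(du,dv)=\mathbf 1_I(u)\,\nu(du)\,\Lambda_u(dv).
\]
Here $\Lambda_u$ is a nonnegative measure on $[0,u)$, and $\Lambda_u\le\Lambda_{u'}$ for $u<u'$ in $I$. The restriction of $\Lambda$ to $\{u>v\}$ is zero only if $X$ is Gaussian. If $\sigma=1$, then $X$ is unimodal.
\end{lemma}

\begin{proof}
Let $L=\norm X_\infty\in(0,\infty]$. On $(0,L^2)$, the function $\log R$ is finite and either convex or concave, hence locally Lipschitz. Differentiating $R(u^2)=\int_{(u,\infty)}v\,\nu(dv)$ gives
\[
\nu(du)=h(u)\,\nu^*(du)\ \text{ on }(0,L),\qquad h(u)=-2(\log R)'(u^2)\ge0,
\]
where we take the right derivative.

If $\sigma=1$, then $L=\infty$ and $h$ is nonincreasing. It is positive because $R$ tends to zero, and we take $I=(0,\infty)$. The density $h(u)R(u^2)$ of $\nu$ on $(0,\infty)$ is nonincreasing, so $X$ is unimodal. If $\sigma=-1$, then $h$ is nondecreasing and $\nu(\{0\})=0$. We take $I=\{u\in(0,L):h(u)>0\}$, with $L$ adjoined when it is finite. In both cases, the set $\{u>v,\ u\notin I\}$ is null for both product measures.

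Define $\tau=1/h$ on $I\cap(0,L)$, and $\tau(L)=0$ when $L<\infty$. Then $\nu^*=\tau\nu$ on $I$, and $\sigma\tau$ is nondecreasing. The representation holds with
\[
\Lambda_u=\sigma\big(\tau(u)\nu-\nu^*\big)\big|_{[0,u)}.
\]
On $(0,u)$, this measure is $\sigma(\tau(u)h(v)-1)\,\nu^*(dv)\ge0$. An atom at $0$ occurs only when $\sigma=1$, and then it is positive. On $[0,u)$ we have $\Lambda_{u'}-\Lambda_u=\sigma(\tau(u')-\tau(u))\nu\ge0$. Finally, if $\Lambda$ vanishes on $\{u>v\}$, then \eqref{eq:anti} gives $\nu=\nu^*$, so $X$ is Gaussian.
\end{proof}

Taking $J(u,v)=f(u)$ in \eqref{eq:anti}, we get
\begin{equation}\label{eq:order}
\sigma\big(\E f(|X^*|)-\E f(|X|)\big)=\int_{u>v}\big(f(u)-f(v)\big)\,d\Lambda\ge0
\end{equation}
for nondecreasing integrable $f$. In particular, if $p\ge4$ and $\mu_p<\infty$, then
\begin{equation}\label{eq:masses}
\int_{u>v}(u^2-v^2)\,d\Lambda=|\rho-1|,\qquad\int_{u>v}(u^{p-2}-v^{p-2})\,d\Lambda=\frac{A_p}{p-1}.
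\end{equation}

Now define the even function $\Psi(s)=\E|s+W|^{p-2}$. By \eqref{eq:derivative},
\[
DM=\binom p2\Big(\E\Psi(\alpha X_1^*+\beta X_2)-\E\Psi(\alpha X_1+\beta X_2^*)\Big),
\]
and both expectations are finite. Averaging over signs and applying \eqref{eq:anti} yields our basic formula
\begin{equation}\label{eq:basic}
\sigma DM=\binom p2\int_{u>v}K\,d\Lambda,\qquad
K(u,v)=\frac12\sum_\pm\big(\Psi(\alpha u\pm\beta v)-\Psi(\alpha v\pm\beta u)\big).
\end{equation}
Since $\nu^*$ has no atoms, the four arguments of $\Psi$ are nonzero almost everywhere. For either sign,
\begin{equation}\label{eq:squares}
(\alpha u\pm\beta v)^2-(\alpha v\pm\beta u)^2=(x-y)(u^2-v^2).
\end{equation}
So the size of $K$ is governed by the growth of $\Psi$ on $(0,\infty)$. In the next lemma, the use of unimodality at small exponents follows \cite{LO,ENT2}.

\begin{lemma}\label{lem:Psi}
Let $W\in L_p$ be any symmetric variable with $\E W^2\le1$, and let $p\ne2$. Suppose $p>3$, or $p>1$ and $W$ is unimodal. There is $c_p>0$, depending only on $p$, such that for $0<t<s$,
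\[
\sgn(p-2)\big(\Psi(s)-\Psi(t)\big)\ge c_p(s^2-t^2)\,\omega(s),\qquad
\omega(s)=\begin{cases}(s+2)^{p-4}&p\le4,\\ \E(s+|W|)^{p-4}&p>4.\end{cases}
\]
\end{lemma}

\begin{proof}
Suppose first that $p\le3$. Write $W=\xi U$, so that $\E\xi=2\E|W|\le2$. For fixed $\xi>0$, the function $w\mapsto\E_U|w+\xi U|^{p-2}$ is locally absolutely continuous. For almost every $w>0$, its derivative is
\[
\frac{(w+\xi)^{p-2}-|w-\xi|^{p-2}}{2\xi}=(p-2)\,w\,\theta^{p/2-2}
\]
for some $\theta\in(0,(w+\xi)^2]$, by the mean value theorem for $\theta\mapsto\theta^{p/2-1}$. For $\xi=0$, the derivative equals the right side with $\theta=w^2$. For $w\le s$ we have $\theta^{p/2-2}\ge(s+\xi)^{p-4}$, and $\E(s+\xi)^{p-4}\ge(s+2)^{p-4}$ by Jensen's inequality. Integration over $[t,s]$ gives the claim. Note that $\Psi$ is finite on $(0,\infty)$ also for $p<2$, since then $\E_U|w+\xi U|^{p-2}\le(w/2)^{p-2}/(p-1)$.

For $p>3$, the symmetry of $W$ gives
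\[
\Psi'(w)=\binom{p-2}{2}\int_{-w}^w\E\big||W|+\theta\big|^{p-4}\,d\theta\ge0,\qquad w>0.
\]
Restrict to $\sqrt{(s^2+t^2)/2}\le w\le s$ and $w/2\le\theta\le w$, so that $s/4\le\theta\le s$. The integrand is then at least $\omega(s)$ if $p\le4$, by Jensen's inequality, and at least $4^{4-p}\omega(s)$ if $p>4$. The integral of $w/2$ over the indicated range of $w$ is $(s^2-t^2)/8$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:real}}
The theorem is trivial if $X$ is Gaussian or $p=2$. We begin with (b). Sums of independent symmetric unimodal variables are unimodal \cite[Lemma 9]{ENT2}, so Lemma \ref{lem:Psi} applies to $W$. By \eqref{eq:squares}, both terms of $K$ have the sign of $p-2$ on $\{u>v\}$. Keeping only the term with the plus sign, we obtain
\[
\sgn(p-2)K(u,v)\ge\frac{c_p}2(x-y)(u^2-v^2)\,\omega(\alpha u+\beta v)
\]
almost everywhere on that set.

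We claim that $\omega(\alpha u+\beta v)\ge\omega_0(u)>0$, where $\omega_0$ depends only on $p$ and $X$. For $p\le4$, take $\omega_0(u)=(2u+2)^{p-4}$. Now let $p>4$. If $z\le1/2$, then $\alpha\ge1/2$ and $\omega(\alpha u+\beta v)\ge(u/2)^{p-4}$. If $z>1/2$, then Jensen's inequality and Szarek's inequality $\E|\sum_kc_k\epsilon_k|\ge(\frac12\sum_kc_k^2)^{1/2}$ for random signs \cite{Szarek} give
\[
\E|W|\ge\mu_1\,\E\Big|\sum_{k\ge3}\sqrt{x_k}\,\epsilon_k\Big|\ge\frac{\mu_1}2.
\]
By the Paley--Zygmund inequality, $\pr(|W|\ge\mu_1/4)\ge\mu_1^2/16$. So we may take $\omega_0(u)=\min\{(u/2)^{p-4},(\mu_1/4)^{p-2}\}$.

Formula \eqref{eq:basic} now gives $\sgn(p-2)\,\sigma DM\ge2c(x-y)$, where
\[
c=\frac{c_p}4\binom p2\int_{u>v}(u^2-v^2)\,\omega_0(u)\,d\Lambda.
\]
This is positive by Lemma \ref{lem:Lambda}, and (b) follows.

Only the endpoints of (a) remain. At $p=3$, the function $\Psi$ is even and convex, so $K\ge0$ on $\{u>v\}$ by \eqref{eq:squares}. The unimodal case $p=1$ follows by letting $p\downarrow1$.\qed

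\section{Examples}\label{sec:examples}

\subsection{Members of the two classes}
For a random sign, $R=\mathbf 1_{[0,1)}$ is log-concave. For a Gaussian mixture $X=\xi Z$, where $\xi\ge0$ may have an atom at zero,
\[
R(t)=\sqrt{2/\pi}\;\E\big[\xi e^{-t/(2\xi^2)}\mathbf 1_{\{\xi>0\}}\big]
\]
is log-convex by H\"older's inequality. If $X$ has density $g(u^2)$, then
\[
R(t)=\int_0^\infty g(t+s)\,ds.
\]
Hence $X\in\cR_-$ if $g$ is log-concave on $(0,\infty)$, by Pr\'ekopa's theorem. Likewise, $X\in\cR_+$ if $g$ is positive and log-convex, by H\"older's inequality. Since $X^*$ has density $\frac12R(u^2)$, we obtain the following closure property:
\begin{equation}\label{eq:closure}
X\in\cR_\sigma,\ \mu_4<\infty\quad\Longrightarrow\quad X^*/\sqrt\rho\ \text{ is unimodal and belongs to }\cR_\sigma.
\end{equation}

If $X\in\cR_\sigma$ has finite moments, apply \eqref{eq:anti} to $J=u^{2k+2}v^{2k}$. It follows that $\sigma\,\E(X^*)^{2k}/\mu_{2k}=2\sigma r_{k+1}/r_k$ is nondecreasing in $k$. Thus $(r_k)$ is log-monotone with the same $\sigma$. In $\cR_-$ all moments are automatically finite, since $R$ decays at least exponentially.

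\begin{proof}[Proof of Corollary \ref{cor:ball}]
The function $g(t)=e^{-t^{\kappa/2}}$ is log-concave and decreasing. After rescaling, the corresponding law is therefore a unimodal member of $\cR_-$, and Theorem \ref{thm:real}(a) gives the iid case. By \cite[Lemma 6]{BGMN}, the values of $\norm{\langle a,V\rangle}_p$ in the two cases differ by a positive factor depending only on $p$, $\kappa$ and $n$.
\end{proof}

\subsection{Even moments do not control other exponents}

\begin{proposition}\label{prop:noneven}
Suppose $p>2$ is not an even integer. There is a symmetric $X$ with $(r_k)$ log-concave and $\norm X_p>\gamma_p\norm X_2$. There is also a symmetric $X$ with $(r_k)$ log-convex and $\norm X_p<\gamma_p\norm X_2$.
\end{proposition}

\begin{proof}
The statement is invariant under scaling, so we do not normalize the variance here. By linear independence of powers, there is a bounded even function $g$ supported in $[-1,1]$ with
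\[
\int|u|^pg(u)\,du=-2\sigma q^2\gamma_p^p,\qquad\int u^{2k}g(u)\,du=0\quad\text{for integers }0\le k<q.
\]
Put $h(u)=\varepsilon^{-p-1}g(u/\varepsilon)$ and $h_s=\int|u|^{2s}h(u)\,du\big/\E|Z|^{2s}$. Then $h_q=-2\sigma q^2$ and $h_k=0$ for integers $0\le k<q$. For integers $k>q$ we have $|h_k|\le\varepsilon^{2k-p}\int|g|$. Fix $\varepsilon>0$ so small that $|h_k|\le4^{-k}/20$ for all integers $k\ge0$.

Let $\varphi$ be the standard Gaussian density and let $0<\eta\le1/4$. For $\sigma=-1$, let $f(u)=(1-\eta+\eta u^2)\varphi(u)$. For $\sigma=1$, let $f$ be the average of the centered Gaussian densities with variances $1\pm\eta$. The ratios $f_s=\int|u|^{2s}f(u)\,du\big/\E|Z|^{2s}$ are, respectively,
\[
f_s=1+2\eta s\qquad\text{and}\qquad f_s=\tfrac12\big((1+\eta)^s+(1-\eta)^s\big).
\]
In both cases $f_k\le2^k$. For $k\ge1$, the quantity $\sigma(f_{k-1}f_{k+1}-f_k^2)$ equals $4\eta^2$ or $\eta^2(1-\eta^2)^{k-1}$, so it is at least $\eta^22^{-k}$.

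For small $\eta$, the function $f+\eta^2h$ is the density of a symmetric variable $X$. Its moment ratios are $m_s=f_s+\eta^2h_s$, and $m_k=2^kr_k$ for integers $k$. Passing from $(f_k)$ to $(m_k)$ changes $f_{k-1}f_{k+1}-f_k^2$ by at most $\frac{11}{20}\eta^22^{-k}$. Hence $(r_k)$ is log-monotone with sign $\sigma$. On the other hand, $m_1=f_1$ and $|f_q-f_1^q|\le2q(q-1)\eta^2+O(\eta^3)$. Therefore $\sigma(m_q-m_1^q)\le-2q\eta^2+O(\eta^3)<0$ for small $\eta$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm:even}}\label{sec:even}

We start from the multinomial expansion used in \cite{CS}. Put $m_k=2^kr_k$ and $s_k=m_{k+1}/m_k$. Then $m_0=m_1=s_0=1$, $s_1=\rho$, and $\sigma s_k$ is nondecreasing. We have $M=\gamma_p^pF_q$, where
\[
F_l(x_1,\ldots,x_n)=\sum_{j_1+\cdots+j_n=l}\binom{l}{j_1,\ldots,j_n}\prod_im_{j_i}x_i^{j_i}.
\]
Write $x'=(x_3,\ldots,x_n)$. If $n=2$, we read $F_0(x')=1$ and $F_l(x')=0$ for $l>0$. Ch\'avez and Sheng find the sign of $DM$ by Descartes' rule. We instead write $\sigma DM$ as a sum of nonnegative terms, any of which may be discarded.

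\begin{lemma}\label{lem:terms}
We have
\[
\sigma DM=q\gamma_p^p\sum_{\substack{j+k+l=q-1\\ j>k}}\binom{q-1}{j,k,l}m_jm_k\,|s_j-s_k|\,(x^jy^k-x^ky^j)\,F_l(x').
\]
\end{lemma}

\begin{proof}
Differentiation gives
\[
DF_q=q\sum_{j+k+l=q-1}\binom{q-1}{j,k,l}(m_{j+1}m_k-m_jm_{k+1})\,x^jy^kF_l(x').
\]
The factor in parentheses equals $m_jm_k(s_j-s_k)$. Pair the terms $(j,k,l)$ and $(k,j,l)$, and note that $\sigma(s_j-s_k)\ge0$ for $j>k$.
\end{proof}

\subsection{Proof of (a)}
Keep the terms with $k=0$ in Lemma \ref{lem:terms}. Since $|s_j-1|\ge|\rho-1|$ for $j\ge1$,
\[
\sigma DM\ge q\,|\rho-1|\sum_{j=1}^{q-1}\binom{q-1}j(x^j-y^j)\,\gamma_p^p\,m_jF_{q-1-j}(x').
\]
In the log-concave case $m_im_j\ge m_{i+j}$ for all $i,j$. The multinomial theorem then gives $m_jF_{q-1-j}(x')\ge m_{q-1}z^{q-1-j}$. Moreover, $\gamma_p^pm_{q-1}=(p-1)\mu_{p-2}$. In the log-convex case $m_j\ge\rho^{j-1}\ge1$ for $j\ge1$, so $m_jF_{q-1-j}(x')\ge\rho^{j-1}z^{q-1-j}$. In the notation of Lemma \ref{lem:reduce}, both cases give
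\[
\sigma DM\ge q\,|\rho-1|\,N\sum_{j=1}^{q-1}\binom{q-1}j\lambda^{j-1}(x^j-y^j)z^{q-1-j}.
\]
The sum equals $(q-1)\int_y^x(\lambda t+z)^{q-2}dt$. This is \eqref{eq:goal}, so Lemma \ref{lem:reduce} applies.\qed

\subsection{Proof of (b)}
Since $q\ge3$, the triples $(q-1,0,0)$ and $(1,0,q-2)$ are distinct. In Lemma \ref{lem:terms}, the first contributes
\[
q\gamma_p^p\,|m_q-m_{q-1}|\,(x^{q-1}-y^{q-1})=A_p\,D\sum_kx_k^q.
\]
Keeping only the squarefree monomials gives $F_{q-2}(x')\ge(q-2)!\,e_{q-2}(x')$. By \eqref{eq:D}, the second triple therefore contributes
\[
q(q-1)\gamma_p^p\,|\rho-1|\,(x-y)F_{q-2}(x')\ge-B_p\,q!\,De_q.
\]
Thus $\sigma M-A_p\sum_kx_k^q+B_p\,q!\,e_q$ is Schur-convex.\qed

\subsection{Proof of Corollary \ref{cor:diag}}
Take $a^2=(\frac1n,\ldots,\frac1n)$ in part (a) and use $\sum_k(b_k^2-\frac1n)^2=\sum_kb_k^4-\frac1n$. This proves \eqref{eq:diag} with $C=C_p$, which is positive if $\mu_4\ne3$. For $p=4$, the other claims follow from $\norm{S_b}_4^4=3+(\mu_4-3)\sum_kb_k^4$. Let $p\ge6$. If $\mu_4=3$, then Lemma \ref{lem:upper} below rules out a positive dimension-free constant.

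Now fix $n\ge2$. We have $\mu_p/\gamma_p^p=m_q=s_0\cdots s_{q-1}$, where $(s_k)$ is monotone and $s_0=1$. If $m_q=1$, then $m_0=\cdots=m_q=1$ and $M$ is constant. If $m_q\ne1$, then $s_{q-1}\ne1$, so $A_p>0$. Jensen's inequality and the bound $\sum_kb_k^4\ge1/n$ give
\[
\sum_kb_k^p\ge\Big(\sum_kb_k^4\Big)^{q-1}\ge n^{2-q}\sum_kb_k^4.
\]
The second term in part (b) is nonnegative by \eqref{eq:D}. Hence \eqref{eq:diag} holds with $C=n^{2-q}A_p$.\qed

\section{Proof of Theorem \ref{thm:six}}\label{sec:six}

Throughout this section, $X\in\cR_\sigma$, $p\ge6$ and $\mu_p<\infty$. The first lemma replaces the step of Section \ref{sec:even} in which we kept the terms with $k=0$.

\begin{lemma}\label{lem:key}
We have
\[
\sigma DM\ge6\binom p4|\rho-1|\int_y^x\E|\sqrt t\,X^*+W|^{p-4}\,dt.
\]
\end{lemma}

\begin{proof}
The function $\Psi''(s)=(p-2)(p-3)\E|s+W|^{p-4}$ is even and convex. Consequently,
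\[
g(s)=\frac{\Psi'(s)}{2s}=\frac12\int_0^1\Psi''(s\theta)\,d\theta
\]
is nonnegative, convex and nondecreasing on $[0,\infty)$. Fix $u>v\ge0$. For $t\in[y,x]$, define $w_\pm\ge0$ by
\[
w_\pm^2=tu^2+(x+y-t)v^2\pm2\alpha\beta uv.
\]
As $t$ runs from $y$ to $x$, the right side runs from $(\alpha v\pm\beta u)^2$ to $(\alpha u\pm\beta v)^2$ with slope $u^2-v^2$. Hence
\[
K(u,v)=(u^2-v^2)\int_y^x\frac{g(w_+)+g(w_-)}2\,dt\ge(u^2-v^2)\int_y^xg\Big(\frac{w_++w_-}2\Big)dt.
\]
The numbers $\frac14(w_++w_-)^2$ and $\frac14(w_+-w_-)^2$ are the roots of
\[
\zeta^2-\big(tu^2+(x+y-t)v^2\big)\zeta+xyu^2v^2.
\]
At $\zeta=tu^2$ this polynomial equals $(t-x)(t-y)u^2v^2\le0$. The larger root is therefore at least $tu^2$, which gives
\[
K(u,v)\ge(u^2-v^2)\,G(u),\qquad G(u)=\int_y^xg(\sqrt t\,u)\,dt.
\]

The function $G$ is nonnegative and nondecreasing. By Lemma \ref{lem:Lambda}, the same is true of
\[
\ell(u)=\int\Big(1-\frac{v^2}{u^2}\Big)\Lambda_u(dv),\qquad u\in I.
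\]
Apply Chebyshev's association inequality to $G$ and $\ell$ under the probability measure $u^2\nu(du)$ on $I$. By \eqref{eq:masses}, the mean of $\ell$ is $|\rho-1|$. Thus
\[
\int_{u>v}K\,d\Lambda\ge\int_IG(u)\ell(u)\,u^2\nu(du)\ge|\rho-1|\;\E\big[X^2G(|X|)\big].
\]
Finally, \eqref{eq:zb} gives
\[
\E\big[X^2g(\sqrt t\,|X|)\big]=\frac{\E[X\Psi'(\sqrt t\,X)]}{2\sqrt t}=\binom{p-2}2\E|\sqrt t\,X^*+W|^{p-4}.
\]
Insert this into \eqref{eq:basic} and use $\binom p2\binom{p-2}2=6\binom p4$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $d=p-4\ge2$ and $t>0$. Then
\[
\E|\sqrt t\,X^*+W|^d\ge\begin{cases}\dfrac{\mu_{p-2}}{p-3}\,(t+z)^{d/2}&\text{if }\sigma=-1,\\[8pt]\gamma_d^d\,(\rho t+z)^{d/2}&\text{if }\sigma=1.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\sigma=-1$. For symmetric $V\in L_d$, the function $s\mapsto\E|s+V|^d$ is even and convex. By \eqref{eq:order}, replacing the variables $X_k$ in $W$ by $X_k^*$, one at a time, cannot increase the moment. The result is a weighted sum of iid copies of $X^*$ whose squared weights add up to $t+z$. By \eqref{eq:closure} and Theorem \ref{thm:real}(a), its $d$th moment is at least $(t+z)^{d/2}\,\E|X^*|^d$. Since $\E|X^*|^d=\mu_{p-2}/(p-3)$, this is the claim.

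Let $\sigma=1$. There is equality for $d=2$, so assume $d>2$. We show that
\begin{equation}\label{eq:replace}
\E|cY+V|^d\ge\E|cZ+V|^d
\end{equation}
whenever $c>0$, $Y\in\cR_+$, $V$ is symmetric and unimodal, and $Y,V\in L_d$. For $0<\theta<1$, put $V_\theta=V+c\sqrt{1-\theta}\,Z$. Since $Z^*$ has the law of $Z$, formula \eqref{eq:derivative} gives
\[
\frac d{d\theta}\,\E|c\sqrt\theta\,Y+V_\theta|^d=c^2\binom d2\Big(\E|c\sqrt\theta\,Y^*+V_\theta|^{d-2}-\E|c\sqrt\theta\,Y+V_\theta|^{d-2}\Big).
\]
The variable $V_\theta$ is unimodal. After rescaling, Lemma \ref{lem:Psi} shows that $\E|s+V_\theta|^{d-2}$ is nondecreasing in $|s|$. The derivative is therefore nonnegative by \eqref{eq:order}, which proves \eqref{eq:replace}.

By \eqref{eq:closure}, each summand of $\sqrt t\,X^*+W$ is a multiple of a member of $\cR_+$, and so is unimodal. We may therefore use \eqref{eq:replace} to replace the summands successively by Gaussians of the same variance. The total variance is $\rho t+z$.
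\end{proof}

\subsection{Proof of (a)}
We have $6\binom p4=q(q-1)(p-1)(p-3)$ and $(p-1)(p-3)\gamma_{p-4}^{p-4}=\gamma_p^p$. Lemmas \ref{lem:key} and \ref{lem:lower} thus give \eqref{eq:goal} for both signs, and Lemma \ref{lem:reduce} applies.\qed

\subsection{Proof of (b)}
By Jensen's inequality, the even function $\Psi(s)-|s|^{p-2}$ has a nonnegative second derivative. It is therefore nondecreasing in $|s|$. By \eqref{eq:squares}, replacing $\Psi(s)$ by $|s|^{p-2}$ cannot increase $K$ on $\{u>v\}$. This gives
\begin{equation}\label{eq:chi}
K(u,v)-(\alpha^{p-2}-\beta^{p-2})(u^{p-2}-v^{p-2})\ge\chi(\alpha u,\beta v)-\chi(\alpha v,\beta u),
\end{equation}
where
\[
\chi(s,t)=\tfrac12\big((s+t)^{p-2}+|s-t|^{p-2}\big)-s^{p-2}-t^{p-2}.
\]

We claim that the right side of \eqref{eq:chi} is nonnegative. It vanishes if $v=0$. Otherwise, the two pairs of arguments have the same positive product, and $\alpha u$ is the largest of the four numbers. Since $\chi$ is symmetric, it suffices to prove $(s\partial_s-t\partial_t)\chi\ge0$ for $s\ge t>0$. By homogeneity, assume $s^2=\theta$ and $t^2=1-\theta$, where $\frac12\le\theta<1$. Then
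\begin{align*}
\frac{(s\partial_s-t\partial_t)\chi}{p-2}&=(s^2-t^2)\,\frac{(s+t)^{p-4}+(s-t)^{p-4}}2-(s^{p-2}-t^{p-2})\\
&\ge(2\theta-1)-\big(\theta^{q-1}-(1-\theta)^{q-1}\big),
\end{align*}
by the power mean inequality and $p-4\ge2$. The last expression is concave on $[\frac12,1]$ because $q\ge3$, and it vanishes at both endpoints. The claim follows.

Now \eqref{eq:basic} and \eqref{eq:masses} yield
\[
\sigma DM\ge\binom p2(x^{q-1}-y^{q-1})\frac{A_p}{p-1}=A_p\,D\sum_kx_k^q.
\]
Hence $\sigma M-A_p\sum_kx_k^q$ is Schur-convex.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

We already know $C_p^*\ge C_p$, so only upper bounds are needed. Part (a) comes from large $n$, while (b) and (c) come from $n=2$.

\begin{lemma}\label{lem:upper}
If $p\ge6$ and $\mu_p<\infty$, then $C_p^*\le\frac{p(p-2)}{24}\gamma_p^p\,|\mu_4-3|$.
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method with $\Phi(s)=|s|^p$. Let $V_j$ be the sum of $j-1$ copies of $X/\sqrt n$ and $n-j$ copies of $Z/\sqrt n$. These variables are bounded in $L_p$, uniformly in $j$ and $n$, by the Marcinkiewicz--Zygmund inequality. The first three moments of $X$ and $Z$ agree, and $|\Phi^{(5)}(s)|$ is a constant multiple of $|s|^{p-5}$. Taylor's formula therefore gives
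\[
\E\Phi\Big(V_j+\frac X{\sqrt n}\Big)-\E\Phi\Big(V_j+\frac Z{\sqrt n}\Big)=\frac{\mu_4-3}{24n^2}\,\E\Phi^{(4)}(V_j)+O(n^{-5/2}),
\]
uniformly in $j$. By the central limit theorem and uniform integrability, $\E\Phi^{(4)}(V_j)$ tends to $\E\Phi^{(4)}(Z)=p(p-2)\gamma_p^p$, again uniformly in $j$. Summing over $j$, we get
\[
\norm{Y_n}_p^p=\gamma_p^p+\frac{p(p-2)}{24n}\gamma_p^p(\mu_4-3)+o(n^{-1}).
\]
Apply \eqref{eq:diag} in dimension $2n$ to a unit vector with $n$ equal entries and $n$ zeros. It reads $\sigma(\norm{Y_n}_p^p-\norm{Y_{2n}}_p^p)\ge C/(2n)$. Let $n\to\infty$.
\end{proof}

\subsection{Proof of (a)}
When $\sigma=1$ and $\mu_4\ge6$, the bound in Lemma \ref{lem:upper} equals $C_p$.\qed

\subsection{Proof of (b)}
Take $n=2$, so that $y=1-x$. Taylor expansion shows that
\[
Q(x):=\frac{x^q+y^q-2^{1-q}}{x^2+y^2-\frac12}\longrightarrow Q_0:=\binom q22^{2-q}\qquad\text{as }x\downarrow\tfrac12.
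\]
For $1<\rho<2$, let $X$ equal $\sqrt\rho\,Z$ with probability $1/\rho$, and $0$ otherwise. Then $X\in\cR_+$, $\mu_4=3\rho$ and
\[
M(x,y)=\gamma_p^p\rho^{q-2}\big(1+(\rho-1)(x^q+y^q)\big).
\]
Consequently, $C_p^*\le\gamma_p^p\rho^{q-2}(\rho-1)Q_0=C_p$.\qed

\subsection{Proof of (c)}
Let $T$ be a standard Gaussian conditioned on $\{|Z|>\varepsilon\}$, and put $\eta=\pr(|Z|\le\varepsilon)$ and $X=T/\norm T_2$. Since $e^{-t/2}\mathbf 1_{\{t>\varepsilon^2\}}$ is log-concave, $X\in\cR_-$. As $\varepsilon\to0$,
\[
(1-\eta)\E T^2=1+o(\eta),\qquad(1-\eta)\E T^4=3+o(\eta).
\]
Thus $\rho=1-\eta+o(\eta)$. Since also $(p-1)\mu_{p-2}\to\gamma_p^p$, we have $C_p=(1+o(1))\,\eta\,\gamma_p^pQ_0$.

For fixed $x,y>0$ with $x+y=1$, inclusion--exclusion on the two conditioning events gives
\[
(1-\eta)^2\,\E|\sqrt x\,T_1+\sqrt y\,T_2|^p=\gamma_p^p\big(1-\eta(x^q+y^q)\big)+o(\eta),
\]
where $T_1,T_2$ are iid copies of $T$. It follows that
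\[
M(\tfrac12,\tfrac12)-M(x,y)=\eta\,\gamma_p^p\big(x^q+y^q-2^{1-q}\big)+o(\eta).
\]
Hence $\limsup_{\varepsilon\to0}C_p^*/C_p\le Q(x)/Q_0$ for every $x\in(\frac12,1)$. Let $x\downarrow\frac12$.\qed

\section{Closing remarks}\label{sec:closing}

\subsection{Ranges of exponents}
The endpoints $p=3$ and $p=1$ cannot be added to Theorem \ref{thm:real}(b). Suppose $a_1\ge\sum_{k\ge2}|a_k|$. For random signs, $\E|S_a|^3=3a_1-2a_1^3$. For the uniform distribution, $\E|S_a|=(1+2a_1^2)/(2\sqrt3\,a_1)$. Neither expression changes when the remaining squared coefficients are redistributed within this region.

Theorem \ref{thm:six}(b) fails for $4<p<6$. The Laplace variable of variance one is $\sqrt V Z$, where $V$ is standard exponential. Therefore $\mu_p=\gamma_p^p\,\Gamma(q+1)$ and $\norm{Y_2}_p^p=\gamma_p^p\,2^{-q}\Gamma(q+2)$. For $a^2=(\frac12,\frac12)$ and $b=(1,0)$, the inequality becomes
\[
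2^q-(q^2-q+2)\ge0.
\]
The left side vanishes at $q=1,2,3$ and has a positive third derivative, so it is negative for $2<q<3$.

\subsection{Open problems}
For non-even $p<6$, we have not optimized the constant in Theorem \ref{thm:real}(b), and it is natural to ask for a counterpart of Theorem \ref{thm:sharp} in that range. Also, Theorem \ref{thm:even} covers every symmetric type-$\mathscr L$ variable, whereas our proofs for real exponents use log-monotonicity of $R$. We leave open whether Theorem \ref{thm:six} holds for all such variables.

\end{document}
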